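# A Short Proof of the Reduction for Submodular Maximization Under Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhawalkar, Cai, Feng, Liaw and Lin [2] showed that every robust algorithm for submodular maximization over a matroid can be made to work with a persistently noisy value oracle, at almost no cost in the approximation ratio. Their proof rests on the Donald–Tobey theorem, which gives an exchange bijection between the $h$-element subsets of two bases. We prove their result, for the same algorithm, without any exchange theorem. The matroid enters through one counting inequality, which follows directly from the augmentation axiom. The only outside result needed is Hoeffding's bound on the exponential moment of a sample. The proof also gives a better bound: for non-monotone functions, it removes a loss of order $1/\log n$ that did not decrease with the rank.

## 1 Introduction

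Many selection problems in machine learning and economics ask for a feasible set that maximizes a submodular function, that is, a set function with diminishing marginal values. Algorithms for these problems usually assume that the function can be evaluated exactly. Hassidim and Singer [13] introduced a model in which the value of each set is multiplied by an independent random factor. The factor is drawn only once, so repeating a query does not help. They obtained a $(1-1/e)$-approximation for monotone functions under a cardinality constraint. Huang et al. [15] later obtained a $(1-1/e)/2$-approximation under a general matroid constraint.

Bhawalkar et al. [2] replaced these algorithm-specific analyses by a reduction. Their meta-algorithm reserves a random subset $H$ of a basis, averages out the noise using subsets of $H$, and runs a robust noiseless algorithm on the rest of the matroid. The heart of their analysis is a *smoothing lemma*, which says that reserving $H$ costs little in expectation. To prove it, they assign to each $H$ a set of elements to be removed from an optimal solution, in such a way that the removed set is uniformly distributed. This assignment comes from the exchange theorem of Donald and Tobey [7].

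**Main question.** The smoothing lemma bounds an average value, whereas an exchange bijection specifies exactly which elements are lost for every $H$. This suggests the following question.

> *Can the reduction be proved directly from the matroid axioms, without matching the reserved elements to elements of an optimal solution?*

**Our contributions.** We show that it can. Let $\phi(T)$ be the largest value of a part of the optimal solution that remains available after $T$ is reserved. For every threshold $\tau$, we show that the basis elements whose reservation costs more than $\tau$ are no more numerous than the solution elements worth more than $\tau$. Integrating over $\tau$ gives
$$\sum_b\big(\phi(T)-\phi(T+b)\big)\le\phi(T),$$
and a telescoping product then bounds the expectation of $\phi(H)$. No bijection, matching theorem or coupling is needed.

This yields Theorem 3.3, which contains the main theorem of [2] (their Theorem 3.4) and has smaller error terms. Table 1 compares the two proofs. The algorithm and the division into a concentration step and a smoothing step are due to [2]. Our main contribution is the proof of the smoothing step. The change to the concentration step is routine.

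*Table 1: The two analyses of the meta-algorithm. Here $r$ is the rank, $h=|H|$, and $t$ is the size of the subsets of $H$ used for averaging.*

| | Bhawalkar et al. [2] | This paper |
|---|---|---|
| Matroid input | Donald–Tobey exchange theorem | Augmentation axiom |
| Random subsets | Three lemmas, and two more for the unconstrained case | One recurrence |
| Concentration | Two tail bounds | One exponential moment |
| Smoothing loss, monotone | $\frac{h}{r-h}$ | $\frac hr$ |
| Smoothing loss, general | $\frac{h}{r-h}+\frac{t}{h-t}$ | $\frac hr+\frac tr$ |

**Other related works.** We know of no other published proof of the theorem, but several ingredients of ours have precedents. For additive functions, the displayed inequality appears in Kleinberg and Weinberg's matroid prophet inequality [16, proof of Proposition 2]. They derive it from Brualdi's exchange bijection [3]. Dütting et al. [8] obtain related balanced prices for submodular valuations, also through an exchange theorem. Comparing two independent sets at every threshold is the classical way to analyze the matroid greedy algorithm [9, 12]. We apply it to the losses caused by contraction.

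Contracting one random element at a time comes from the analysis of Residual Random Greedy by Buchbinder et al. [5]; see also [4, Section 3.2]. Their coupling could replace the Donald–Tobey theorem in [2]. However, it needs Brualdi's bijection at every step, and that bijection is usually proved using Hall's theorem. Our argument avoids all three of these. Finally, for submodular functions our averaging lemma (Lemma 3.5) is a case of a standard sampling bound [10, Lemma 2.2], and [2, Appendix A] uses a similar induction. We isolate the one inequality that the induction needs, a condition of self-bounding type (compare [17]), so that it also applies to $\phi$.

## 2 Preliminaries

**Submodular set function.** The ground set $N$ has $n$ elements. We abbreviate $S\cup\{x\}$ to $S+x$ and $S\setminus\{x\}$ to $S-x$. Throughout, $f:2^N\to\mathbb R_{\ge0}$ is *submodular*: $f(A)+f(C)\ge f(A\cup C)+f(A\cap C)$ for all $A,C$. Equivalently, the marginal value $f(A+x)-f(A)$ does not increase as $A\subseteq N-x$ grows. For $A\subseteq C$, adding the elements of $C\setminus A$ one at a time therefore gives
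$$\sum_{x\in C\setminus A}\big(f(C)-f(C-x)\big)\;\le\; f(C)-f(A)\;\le\;\sum_{x\in C\setminus A}\big(f(A+x)-f(A)\big).\tag{1}$$
We call $f$ *monotone* if all its marginal values are non-negative. We let $f_{\max}>0$ be an upper bound on all values of $f$. We do not need $f(\emptyset)=0$.

**Noisy value oracle.** A query at $S$ returns $\tilde f(S)=\xi_Sf(S)$. The multipliers $\xi_S$ are drawn once, are independent, and have mean $1$. They are *$(\nu,\gamma)$-sub-exponential*, meaning that
$$\mathbb E\big[e^{\lambda(\xi_S-1)}\big]\le e^{\nu^2\lambda^2/2}\qquad\text{whenever }\gamma|\lambda|\le1.\tag{2}$$
The parameter $\gamma$ is called $\alpha$ in [2]; we keep that letter for the approximation ratio. Put $K=\max\{2,8\nu^2\}$.

**Matroid constraints.** A *matroid* is a non-empty family $\mathcal I\subseteq2^N$ that is closed under taking subsets and satisfies the *augmentation axiom*: if $X,Y\in\mathcal I$ and $|X|>|Y|$, then $Y+b\in\mathcal I$ for some $b\in X\setminus Y$. Its maximal members are its *bases*, and their common size is the *rank* $r$. For $T\in\mathcal I$, the *contraction*
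$$\mathcal I_T=\{S\subseteq N\setminus T: S\cup T\in\mathcal I\}$$
is again a matroid, as one sees by applying the axiom to $X\cup T$ and $Y\cup T$. We fix a maximizer $O^*$ of $f$ over $\mathcal I$. The notation $T\sim A[k]$ means that $T$ is a uniformly random $k$-element subset of $A$.

## 3 A Direct Analysis of Noisy Submodular Maximization

This section proves the reduction, which can be summarized as follows.

**Theorem 3.1 (Informal).** *On matroids of sufficiently large rank, a robust $\alpha$-approximation algorithm for the exact oracle yields an $(\alpha-o(1))$-approximation algorithm for the noisy oracle.*

Sections 3.1 and 3.2 recall the construction of [2] and give the formal statement. Section 3.3 contains the new argument.

### 3.1 Surrogate Function

Fix a set $H\subseteq N$ of size $h$ and an integer $t\le h$. Draw $H_1,\dots,H_m$ uniformly without replacement from the $t$-element subsets of $H$. For $S\subseteq N\setminus H$, define the *surrogate function* and its estimate by
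$$F^{H,t}(S)=\mathbb E_{H'\sim H[t]}\big[f(S\cup H')\big],\qquad \hat F^{H,t,m}(S)=\frac1m\sum_{i=1}^m\tilde f(S\cup H_i).$$
Nothing below changes if a separate sample is drawn for each $S$. As an average of the functions $f(\,\cdot\,\cup H')$, the surrogate is non-negative and submodular, and it is monotone if $f$ is.

Given $\varepsilon>0$ and $\delta\in(0,1]$, we require
$$\gamma\varepsilon\le2\nu^2f_{\max},\qquad m\ge K\frac{f_{\max}^2}{\varepsilon^2}\Big(n+\ln\frac4\delta\Big),\qquad\binom ht\ge m.\tag{3}$$
The hypotheses of [2] imply (3). They include the first two conditions, together with $t\ge\log_2(4m)$ and $h=t^2$. These give $t\ge2$ and $\binom ht\ge t^t\ge2^t\ge m$.

**Lemma 3.2.** *Assume (3) and fix $H$. With probability at least $1-\delta$, we have $|\hat F^{H,t,m}(S)-F^{H,t}(S)|\le\varepsilon$ for all $S\subseteq N\setminus H$.*

The proof is a single Chernoff bound and appears in Appendix A.

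### 3.2 The Meta-Algorithm

Let $\mathcal A$ be an algorithm that receives a matroid $\mathcal J$ and an oracle on its ground set, makes at most $Q(\mathcal A)$ queries, and returns a member of $\mathcal J$.

**Definition 3.1 (Robustness [2]).** Let $\alpha\in[0,1]$ and $\beta(\varepsilon)\ge0$. We call $\mathcal A$ a *$\beta(\varepsilon)$-robust $\alpha$-approximation* if the following holds for every non-negative submodular $g$. Given any oracle that differs from $g$ by at most $\varepsilon$ on every set, $\mathcal A$ returns a set $S$ with
$$\mathbb E[g(S)]\ge\alpha\max_{J\in\mathcal J}g(J)-\beta(\varepsilon).$$
When $f$ is monotone, we require this only for monotone $g$.

> **Algorithm 1** (Bhawalkar et al. [2]). Parameters: $t\le h\le r$ and $m$.
>
> 1. Choose any basis $B_0$ of $\mathcal I$ and draw $H\sim B_0[h]$.
> 2. Run $\mathcal A$ on the matroid $\mathcal I_H$, with ground set $N\setminus H$ and oracle $\hat F^{H,t,m}$. Call the result $S_H$.
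> 3. Draw a fresh $H'\sim H[t]$ and output $\mathrm{ALG}=S_H\cup H'$.

The output is feasible because it is contained in $S_H\cup H\in\mathcal I$.

**Theorem 3.3.** *Assume (3), and let $\mathcal A$ be a $\beta(\varepsilon)$-robust $\alpha$-approximation. Algorithm 1 makes at most $m\cdot Q(\mathcal A)$ queries to $\tilde f$ and has the following guarantees.*

- *For any non-negative submodular $f$,* $\;\mathbb E[f(\mathrm{ALG})]\ge\alpha\big(1-\frac hr-\frac tr-\delta\big)f(O^*)-\beta(\varepsilon)$.
- *If $f$ is also monotone,* $\;\mathbb E[f(\mathrm{ALG})]\ge\alpha\big(1-\frac hr-\delta\big)f(O^*)-\beta(\varepsilon)$.

Theorem 3.4 of [2] is this statement with $\delta=1/n$, with $\frac hr$ replaced by the larger quantity $\frac h{r-h}$, and with $\frac tr$ replaced by the larger quantity $\frac t{h-t}$.

### 3.3 Proof of Theorem 3.3

Write $M_H=\max_{S\in\mathcal I_H}F^{H,t}(S)$ for the optimum of the instance given to $\mathcal A$.

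**Lemma 3.4 (Smoothing lemma).** *For $H\sim B_0[h]$, we have $\mathbb E[M_H]\ge(1-c)f(O^*)$, where $c=\frac{h+t}r$ in general and $c=\frac hr$ if $f$ is monotone.*

*Proof of Theorem 3.3.* Each query of $\mathcal A$ costs $m$ queries to $\tilde f$, which gives the query bound.

Fix $H$. The noise and the samples determine the oracle $\hat F^{H,t,m}$, and they are independent of the coins of $\mathcal A$. By Lemma 3.2, the oracle is within $\varepsilon$ of $F^{H,t}$ with probability $p\ge1-\delta$. We use robustness on this event and $F^{H,t}\ge0$ on its complement. Since $H'$ is drawn afresh,
$$\mathbb E[f(\mathrm{ALG})\mid H]=\mathbb E[F^{H,t}(S_H)\mid H]\ge p\big(\alpha M_H-\beta(\varepsilon)\big)\ge(1-\delta)\alpha M_H-\beta(\varepsilon).$$
Now average over $H$, apply Lemma 3.4, and use $(1-\delta)(1-c)\ge1-c-\delta$. ∎

The smoothing lemma follows from the next two lemmas.

**Lemma 3.5 (Averaging).** *Suppose that $g:2^{B_0}\to\mathbb R$ satisfies*
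$$\sum_{b\in B_0\setminus T}\big(g(T)-g(T+b)\big)\le g(T)\qquad\text{for all }T\subseteq B_0.\tag{4}$$
*Then $\mathbb E_{T\sim B_0[k]}[g(T)]\ge(1-\frac kr)\,g(\emptyset)$ for $0\le k\le r$.*

*Proof.* Call this expectation $a_k$, and let $k<r$. Adding a uniformly random new element to a uniform $k$-subset gives a uniform $(k+1)$-subset. Averaging (4) therefore gives $(r-k)(a_k-a_{k+1})\le a_k$, that is, $a_{k+1}\ge\frac{r-k-1}{r-k}\,a_k$. The product of these factors telescopes. ∎

**Lemma 3.6 (Contraction).** *The function $\phi(T)=\max\{f(S):S\subseteq O^*,\ S\in\mathcal I_T\}$ satisfies (4).*

*Proof.* Fix $T\subseteq B_0$ and a set $S$ attaining $\phi(T)$. For $\tau\ge0$, let
$$X_\tau=\{b\in B_0\setminus T:\phi(T)-\phi(T+b)>\tau\},\qquad Y_\tau=\{s\in S:f(S)-f(S-s)>\tau\}.$$
Both sets belong to $\mathcal I_T$. We claim that $|X_\tau|\le|Y_\tau|$.

If not, augmentation gives $b\in X_\tau\setminus Y_\tau$ with $Y_\tau+b\in\mathcal I_T$. Augment this set from $S$ until it has at least $|S|$ elements, and then delete $b$. The result is a set $S'\in\mathcal I_{T+b}$ with $Y_\tau\subseteq S'\subseteq S$ and $|S'|\ge|S|-1$. Thus $S'$ is either $S$ or $S-s$ for some $s\notin Y_\tau$. In both cases
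$$\phi(T+b)\ge f(S')\ge f(S)-\tau=\phi(T)-\tau,$$
which contradicts $b\in X_\tau$. This proves the claim.

Each difference $f(S)-f(S-s)$ is non-negative by the choice of $S$. Integrating the claim gives
$$\sum_{b\in B_0\setminus T}\big(\phi(T)-\phi(T+b)\big)\le\int_0^\infty|X_\tau|\,d\tau\le\int_0^\infty|Y_\tau|\,d\tau=\sum_{s\in S}\big(f(S)-f(S-s)\big).$$
By the left inequality of (1), the last sum is at most $f(S)-f(\emptyset)\le\phi(T)$. ∎

*Proof of Lemma 3.4.* For each $H$, choose a set $O_H$ attaining $\phi(H)$, and let $H'\sim H[t]$. Since $O_H\in\mathcal I_H$, we have $\mathbb E[M_H]\ge\mathbb E[f(O_H\cup H')]$. Since $\phi(\emptyset)=f(O^*)$, Lemmas 3.5 and 3.6 give
$$\mathbb E[f(O_H)]\ge\Big(1-\frac hr\Big)f(O^*).\tag{5}$$
This settles the monotone case.

For general $f$, the function $\psi(T)=f(O^*\cup T)$ also satisfies (4). Indeed, the right inequality of (1) bounds the sum in (4) by $\psi(T)-\psi(B_0)\le\psi(T)$. Unconditionally, $H'$ is a uniform $t$-subset of $B_0$, so Lemma 3.5 gives
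$$\mathbb E[f(O^*\cup H')]\ge\Big(1-\frac tr\Big)f(O^*).\tag{6}$$
Moreover, $f$ is monotone on the subsets of $O^*$. To see this, take $x\in O^*$ and $A\subseteq O^*-x$. Submodularity and optimality give $f(A+x)-f(A)\ge f(O^*)-f(O^*-x)\ge0$. Since $O_H\subseteq O^*$, it follows that
$$f(O_H\cup H')+f(O^*)\ge f(O^*\cup H')+f\big(O_H\cup(H'\cap O^*)\big)\ge f(O^*\cup H')+f(O_H).$$
Taking expectations and using (5) and (6) gives $\mathbb E[f(O_H\cup H')]\ge(1-\frac{h+t}r)f(O^*)$. ∎

**Remark 3.1.** Lemma 3.4 is tight in the monotone case and tight to first order in general. Let $1\le h<r$, let $N=B_0+o$, and fix distinct $b_1,b_2\in B_0$. Declare a set feasible unless it contains both $o$ and $b_1$. For $f(S)=\mathbf 1[o\in S]$, we get $\mathbb E[M_H]=1-\frac hr$. For the directed cut function $f(S)=\mathbf 1[o\in S,\ b_2\notin S]$, we get $\mathbb E[M_H]=(1-\frac hr)(1-\frac t{r-1})$. In both examples $f(O^*)=1$.

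## 4 Consequences in Specific Settings

Both smoothing losses in Theorem 3.3 decrease with the rank, so one corollary covers all the settings of [2]. Assume that every singleton is feasible, since the other elements can be deleted.

**Corollary 4.1.** *Suppose that $\mathcal A$ is a $Cn\varepsilon$-robust $\alpha$-approximation for every $\varepsilon>0$. Let $\eta\in(0,1)$ satisfy $\gamma\eta\le2\nu^2$, and set*
$$m=\big\lceil Kn^4\eta^{-2}(n+\ln(4n))\big\rceil,\qquad t=\lceil\log_2(4m)\rceil,\qquad h=t^2.$$
*If $r\ge h/\eta$, then $\mathbb E[f(\mathrm{ALG})]\ge\big(\alpha-(C+3)\eta\big)f(O^*)$.*

*Proof.* We may assume that $f(O^*)>0$. By (1) with $A=\emptyset$, we can take $f_{\max}=nf(O^*)$. Then (3) holds with $\varepsilon=\eta f(O^*)/n$ and $\delta=1/n$. Each of $h/r$, $t/r$ and $1/n$ is at most $\eta$, and $\beta(\varepsilon)=C\eta f(O^*)$. Apply Theorem 3.3. ∎

The following applications use known robustness results, which play no part in the proof of Theorem 3.3.

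**Matroid constraints.** Measured continuous greedy [11] is $O(n\varepsilon)$-robust, up to an arbitrarily small discretization error [2, Lemma 4.1]. Aggarwal [1] recently proved a robustness result with the same limiting ratios for a Poisson-process algorithm. For fixed noise parameters and rank $r=\Omega(\eta^{-1}\log^2(n/\eta))$, Corollary 4.1 gives the ratio $1-1/e-O(\eta)$ for monotone functions and $1/e-O(\eta)$ in general. The corresponding non-monotone bound in [2, Theorem 4.3] has an additional loss of $1/\Theta(\log(n/\eta))$.

**Unconstrained maximization.** Double greedy [6] is an $O(n\varepsilon)$-robust $1/2$-approximation for unconstrained instances [2, Lemma 4.4]. Our proof invokes $\mathcal A$ only on $\mathcal I_H$, which is unconstrained when $\mathcal I=2^N$. Corollary 4.1 with $r=n$ thus gives the ratio $1/2-O(\eta)$. This is Theorem 4.5 of [2], which required a separate analysis there.

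## 5 Conclusion and Future Work

The reduction of [2] follows from the augmentation axiom, a telescoping product and a Chernoff bound. Our analysis, like the original one, bounds an expectation and assumes robustness. It does not address two questions raised in [2]: whether the non-monotone guarantee can be obtained with high probability, and whether robustness can be dropped.

## A Missing Proof from Section 3

We use the following classical bound. It is Hoeffding's lemma combined with his comparison of sampling with and without replacement [14, Theorem 4].

**Lemma A.1 (Hoeffding [14]).** *Let $x_1,\dots,x_m$ be drawn uniformly without replacement from a finite list of numbers in $[0,1]$ with mean $\mu$. Then $\mathbb E\big[e^{\lambda\sum_i(x_i-\mu)}\big]\le e^{m\lambda^2/8}$ for every real $\lambda$.*

*Proof of Lemma 3.2.* Divide $f$ and $\varepsilon$ by $f_{\max}$, so that $f_{\max}=1$. Fix $S\subseteq N\setminus H$, and write $\mu=F^{H,t}(S)$, $x_i=f(S\cup H_i)$ and $\xi_i=\xi_{S\cup H_i}$. Then
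$$Z:=m\big(\hat F^{H,t,m}(S)-\mu\big)=\sum_{i=1}^mx_i(\xi_i-1)+\sum_{i=1}^m(x_i-\mu).$$
Let $\lambda=4\varepsilon/K$. By (3), we have $\gamma\lambda\le8\nu^2/K\le1$.

The sets $S\cup H_i$ are distinct because $S\cap H=\emptyset$. Conditionally on $H_1,\dots,H_m$, the $\xi_i$ are therefore independent, and (2) applies to each with parameter $\pm\lambda x_i$. Averaging first over the noise and then over the sample, using Lemma A.1, gives
$$\mathbb E\big[e^{\pm\lambda Z}\big]\le e^{m\nu^2\lambda^2/2}\cdot e^{m\lambda^2/8}\le e^{mK\lambda^2/8}.$$
The last step holds because $\nu^2/2$ and $1/8$ are both at most $K/16$. By Markov's inequality and (3),
$$\Pr\big[|Z|>m\varepsilon\big]\le2e^{mK\lambda^2/8-m\lambda\varepsilon}=2e^{-2m\varepsilon^2/K}\le2e^{-2n}(\delta/4)^2\le2^{-n}\delta.$$
A union bound over the at most $2^n$ sets $S$ completes the proof. ∎
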